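\documentclass[letterpaper, 10 pt, conference,romanappendices]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Zp}{\mathbb{Z}_+}

\title{\LARGE \bf One-for-One Replacement in Two Stage Auctions\\ for Random Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two stage auction of Dahlin and Jain, removing a winner leaves the other winners in place and admits at most one loser. We ask which random supplies have this replacement property when any number of unit-demand buyers may bid at each bus of a grid. A supply is a finite distribution over finite, downward closed sets of servable loads. We prove that the property holds for all bids if and only if the supply is equivalent to a stock of fixed-reliability contracts whose feasible portfolios form a polymatroid. We then identify these supplies scenario by scenario, assuming either that each scenario is a polymatroid, as in lossless flow networks, or that distinct events have distinct probabilities. Under either assumption, if some scenario has positive output and no congestion, then the property holds exactly when no scenario is congested. An example shows that, without these assumptions, a mixture can have the property although one of its scenarios does not.
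\end{abstract}

\section{INTRODUCTION}

A wind or solar generator that sells its output a day ahead will sometimes promise more than it produces. One way to handle the shortfall is to share it with the buyers. Priority service \cite{chao} and the interruptible contracts of \cite{tan} and \cite{bitar} do so by dividing a random supply into products, each delivered with a stated probability.

Dahlin and Jain \cite{dahlin} use an auction instead. Each load serving entity (LSE) reports its value for a unit and the cost it bears if a promised unit does not arrive. The generator selects LSEs a day ahead and de-allocates some of them once output is known. The VCG payments have a closed form because of one structural fact, Lemma 2 of \cite{dahlin}: the best selection without a given winner consists of the other winners and at most one loser. Their model has one source and no network, and transmission constraints are left to future work. A divisible version, also without a network, is studied in \cite{dakhil}, and \cite{singhal} gives two stage VCG payments for producers who report their own forecasts.

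This structural fact is a form of the gross substitutes condition \cite{kelso}. For one source and no network it follows from the theory of the assignment problem \cite{shapley}. For a deterministic flow network it follows from the substitutability of weighted matroid rank functions \cite{shioura}. Random supply on a grid leads to averages of such functions, and averaging does not preserve substitutes. A sufficient condition for sums of unweighted rank functions is given in \cite{shioura}, and a local criterion for sums of given valuations in \cite{balkanski}. These results do not say which supplies have the property for every profile of bids.

In this paper we answer that question for unit-demand LSEs and finitely many scenarios. In each scenario, the servable loads may be any finite set that is closed under shedding load. Theorem~\ref{thm:contracts} shows that the replacement property holds exactly when the supply can be divided in advance, at no loss, into fixed-reliability contracts subject to a polymatroid constraint. Theorem~\ref{thm:nested} gives an explicit test on pairs of scenarios, provided that the scenarios are polymatroids or that distinct events have distinct probabilities. Roughly, buses that draw on a common supply in a poorer scenario must have equal access to all the additional power in a richer one.

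The valuations defined by such contracts are Rado valuations, which are known to be gross substitutes \cite{garg}. Frank asked whether the converse is true. In general it is false \cite{garg}, even if contractions are allowed \cite{husic}. Theorem~\ref{thm:contracts} proves a converse for the families of valuations that come from selling random power, with one representation serving all bids at once. We have not found either theorem in the literature. For standard facts on polymatroids and discrete concavity we refer to \cite{fujishige}, \cite{schrijver} and \cite{murota}.

\section{Preliminaries}

\subsection{The Setting}

Let $B$ be a finite set of buses. For a vector $x$ we write $x(A)=\sum_{a\in A}x_a$, and $|x|$ for the sum of all its entries. Unit vectors are denoted $e_a$. We abbreviate $S\cup\{i\}$ to $S+i$ and $S\setminus\{i\}$ to $S-i$.

A \textit{scenario} is a finite nonempty set $K\subseteq\Zp^B$ that is downward closed: $0\le x'\le x\in K$ implies $x'\in K$ for integer $x'$. It lists the loads that can be served. It may reflect the outputs of several generators, line limits, losses or outages. A \textit{supply} is a finite family of scenarios $(K_\omega)_{\omega\in\Omega}$ with probabilities $p_\omega>0$. We call $p$ the \textit{forecast}. A scenario is \textit{uncongested} if it equals
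\[
P_w=\{x\in\Zp^B:|x|\le w\}
\]
for some integer $w\ge0$. The model of \cite{dahlin} is the case in which all scenarios are uncongested.

A \textit{population} is a finite set $N$ of LSEs. LSE $i$ wants one unit at bus $b_i$, and any number of LSEs may share a bus. If selected in stage 1, it gains $v_i\ge0$ when served and loses $c_i\ge0$ when de-allocated. Otherwise its utility is zero. Put $\gamma_i=v_i+c_i$, and let $n(S)\in\Zp^B$ count the members of $S\subseteq N$ at each bus.

If $S$ is selected and $T\subseteq S$ is served, welfare is $\gamma(T)-c(S)$. The stage 2 problem is therefore
\begin{equation}
g_\omega(S)=\max\{\gamma(T):T\subseteq S,\ n(T)\in K_\omega\},
\end{equation}
and the expected welfare of selection $S$ is
\begin{equation}
F(S)=g(S)-c(S),\qquad g=\sum_\omega p_\omega g_\omega .
\end{equation}
Adding LSE $i$ to a set raises $g$ by an amount in $[0,\gamma_i]$.

\subsection{Mechanism Design}

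For $J\subseteq N$ let $V(J)=\max_{S\subseteq J}F(S)$, and call the maximizers \textit{efficient for} $J$. The stochastic VCG mechanism makes a selection that is efficient for $N$, and leaves LSE $i$ the expected payoff $u_i=V(N)-V(N-i)$. It is truthful in expectation for every supply. Its outcome is in the \textit{core} if
\begin{equation}\label{core}
\sum_{i\in J}u_i\le V(N)-V(N\setminus J)\quad\forall\,J\subseteq N,
\end{equation}
so that the generator and a group of LSEs cannot gain by trading among themselves.

A supply has the \textit{replacement property} if the following holds for every population $N$, every $I$ efficient for $N$, and every $i\in I$: either $I-i$, or $I-i+j$ for some $j\in N\setminus I$, is efficient for $N-i$. Each VCG payment can then be computed from a single replacement, as in \cite{dahlin}.

\section{The Generator's Problem}

In stage 1 the generator acts as a buyer with valuation $g$ who faces prices $c_i$. A monotone set function $g$ is \textit{gross substitutes} (GS) if, for all sets $S,T$ and $i\in S\setminus T$, some $H\subseteq T\setminus S$ with $|H|\le1$ satisfies
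\begin{equation}\label{exchange}
g(S)+g(T)\le g((S-i)\cup H)+g((T+i)\setminus H).
\end{equation}
This agrees with the original definition by \cite{fy}. For distinct $i,j\notin S$ put
\[
\Delta_{ij}(S)=g(S+i)+g(S+j)-g(S)-g(S+i+j).
\]
By \cite{rgp}, $g$ is GS if and only if
\begin{equation}\label{local}
\Delta_{ij}(S)\ge0,\quad \Delta_{ij}(S)\ge\min\{\Delta_{ik}(S),\Delta_{jk}(S)\}
\end{equation}
for all $S$ and all distinct indices outside $S$. The second condition says that the smallest of the three numbers occurs at least twice.

The next lemma is a routine variant of the known relations between substitutes and the core \cite{ausubel}, \cite{bo}. All lemmas are proved in the appendices.

\begin{lemma}\label{lem:gs}
For any supply, the following are equivalent: (a) the replacement property holds; (b) the VCG outcome is in the core for every population; (c) $g$ is GS on every population.
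\end{lemma}

A scenario $K$ is a (discrete) \textit{polymatroid} if, whenever $x,x'\in K$ and $|x|<|x'|$, some $b$ with $x_b<x'_b$ has $x+e_b\in K$. Equivalently, the sets $T$ with $n(T)\in K$ form a matroid in every population. Lossless flow networks with integer outputs and capacities give polymatroids \cite{megiddo}. Even for these, the replacement property can fail badly.

\textit{Example 1}: A wind farm feeds $m\ge2$ buses through separate lines of capacity one. Its output is uniform on $\{1,\dots,m\}$. Say that an LSE has type $s\in\{1,\dots,m\}$ if $\gamma=2ms$ and $c=s^2$. Bus $s$ has an LSE $i_s$ of type $s$ and an LSE $j_s$ of type $s+1$, where type $m+1$ means type 1.

An efficient selection has at most one LSE per bus, since a second one adds only cost. In decreasing order of $\gamma$, the selected LSEs are served with probabilities $t/m$ for $t=m,m-1,\dots$. Type $s$ in position $t$ contributes $2st-s^2=t^2-(t-s)^2$. Welfare is thus $\sum_{t=1}^m t^2$ if each type appears once, and is lower by at least one otherwise. The only selections with distinct buses and all $m$ types are $\{i_1,\dots,i_m\}$ and $\{j_1,\dots,j_m\}$.

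Now raise the cost of each $j_s$ by $\epsilon\in(0,1/m)$, keeping $\gamma$ fixed. The first selection becomes the only efficient one. If any one of its members withdraws, the second becomes the only efficient one. A single withdrawal displaces every other winner. $\hfill\blacksquare$

\section{Supplies with the Replacement Property}

A \textit{contract} is a pair $(b,y)$ with $y\in(0,1]$. It stands for one unit at bus $b$, delivered with probability $y$. Let $Q$ be a finite set of contracts. A \textit{portfolio} $z\in\Zp^Q$ records how many of each are issued. For a finite, nonempty, downward closed set $Z$ of portfolios, define
\begin{equation}
g_Z(S)=\max\sum_{i\in S}\gamma_iy_i .
\end{equation}
The maximum is over all ways of giving each $i\in S$ at most one contract $(b_i,y_i)$ so that the portfolio issued lies in $Z$. An LSE with no contract has $y_i=0$.

We say that $Z$ \textit{represents} the supply if $g_Z=g$ on every population. In that case, selling portfolios from $Z$ gives every selection the same expected welfare as optimal dispatch in real time. For instance, a supply with scenarios $P_W$, where $W$ is the random output, is represented by offering one contract of reliability $\Pr(W\ge w)$, at any bus, for each $w=1,\dots,\max W$.

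\textit{Example 2}: There are two buses, and half of the power sent to bus 2 is lost. Output is 1 or 2 with equal probability, so the scenarios are $\{x:x_1+2x_2\le w\}$ for $w=1,2$. Let $\alpha_1\ge\alpha_2$ be the two largest values of $\gamma$ in $S$ at bus 1, and $\beta$ the largest at bus 2, with missing values taken as zero. Then
\begin{align*}
g(S)&=\tfrac12\alpha_1+\tfrac12\max\{\alpha_1+\alpha_2,\beta\}\\
&=\max\{\alpha_1+\tfrac12\alpha_2,\ \tfrac12\alpha_1+\tfrac12\beta\}.
\end{align*}
This is $g_Z$ for the polymatroid $Z$ given by
\[
z_{(1,1)}+z_{(2,1/2)}\le1,\qquad z_{(1,1/2)}\le1 .
\]
The scenario $w=2$ is not itself a polymatroid, since $(0,1)$ cannot be augmented from $(2,0)$. $\hfill\blacksquare$

\begin{theorem}\label{thm:contracts}
A supply has the replacement property if and only if it is represented by a polymatroid of portfolios.
\end{theorem}

We next describe these supplies in terms of their scenarios. Write $K|A$ for the projection of $K$ on the buses in $A$, and $\bar A=B\setminus A$. The set $A$ \textit{separates} a polymatroid $K$ if $K=(K|A)\times(K|\bar A)$. The minimal nonempty separating sets partition $B$, and we call them the \textit{islands} of $K$.

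Say that $K'$ \textit{extends} $K$ if $K'=K+L$ (the set of vector sums), where $L$ is a polymatroid and membership of $\ell$ in $L$ depends only on the totals $\ell(A)$ over the islands $A$ of $K$. So the additional power can be moved freely within each island of $K$.

Two polymatroids $K,K'$ are \textit{nested} if some set $A$, possibly $\emptyset$ or $B$, separates both, $K'|A$ extends $K|A$, and $K|\bar A$ extends $K'|\bar A$. Finally, a forecast is \textit{generic} if distinct subsets of $\Omega$ have distinct probabilities.

\begin{theorem}\label{thm:nested}
Suppose that all scenarios are polymatroids, or that the forecast is generic. Then the supply has the replacement property if and only if all scenarios are polymatroids and every two of them are nested.
\end{theorem}

\begin{corollary}\label{cor}
Under either assumption of Theorem~\ref{thm:nested}, suppose that some scenario is $P_w$ with $w\ge1$. Then the replacement property holds if and only if every scenario is uncongested.
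\end{corollary}

Corollary~\ref{cor} applies whenever there is a light-wind scenario whose output can reach every bus. By Lemma~\ref{lem:gs}, congestion in any other scenario, however unlikely, then puts the VCG outcome outside the core for some bids.

Congestion is permitted in other supplies. If $K$ is a polymatroid of firm supply and the random supply can reach every bus, the scenarios $K+P_w$ are pairwise nested. So are the scenarios of several unconnected, uncongested regions, whatever the joint law of their outputs.

The condition in Theorem~\ref{thm:nested} does not involve $p$. For fixed scenarios, the property therefore holds either for all forecasts or only for forecasts within finitely many hyperplanes. Such exceptional forecasts do occur. By the two theorems, the scenarios of Example 2 have the property for $p=(1/2,1/2)$ and for no other positive forecast.

\section{Proofs of Theorems \ref{thm:contracts} and \ref{thm:nested}}

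Subsection A states the lemmas that we need. Subsections B and C deduce the theorems from them.

\subsection{Contract Prices and Competing Buses}

Let $Y$ be the set of probabilities of nonempty subsets of $\Omega$, and take $Q=B\times Y$. Let $C$ be the set of price vectors $\pi\in\mathbb{R}^Q$ such that, for each bus $b$, the broken line through $(0,0)$ and the points $(y,\pi(b,y))$, $y\in Y$, has positive and strictly increasing slopes. The set $C$ is open and convex. Put
\[
h_Z(\pi)=\max_{z\in Z}\pi\cdot z .
\]
An LSE's utility is linear in reliability, so only convex prices can sort LSEs among contracts. The next lemma shows that these prices carry all the information we need.

\begin{lemma}\label{lem:prices}
Let $Z,Z'\subseteq\Zp^Q$ be finite, nonempty and downward closed, with $g_Z$ and $g_{Z'}$ GS on every population.

(a) For $\pi\in C$ and $t\ge0$, all maximizers $z$ of $\pi\cdot z$ over $Z$ have the same total $z(\{q:\pi(q)>t\})$.

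(b) If $h_Z=h_{Z'}$ on $C$, then $g_Z=g_{Z'}$ on every population.
\end{lemma}

\begin{lemma}\label{lem:generic}
If the forecast is generic and $g$ is GS on every population, then every scenario is a polymatroid.
\end{lemma}

For a polymatroid $K$ and $n\in\Zp^B$, define
\begin{align*}
r_K(n)&=\max\{|x|:x\in K,\ x\le n\},\\
D^K_{ab}(n)&=r_K(n+e_a)+r_K(n+e_b)\\
&\qquad-r_K(n)-r_K(n+e_a+e_b).
\end{align*}
Since $r_K(n(S))$ is a matroid rank function, $D^K_{ab}(n)\in\{0,1\}$. Buses $a$ and $b$, possibly equal, \textit{compete at $n$ in $K$} if $D^K_{ab}(n)=1$. Polymatroids $K,K'$ are \textit{compatible} if, whenever $a$ and $b$ compete at $n$ in $K$,
\begin{equation}\label{compat}
r_{K'}(n'+e_a)=r_{K'}(n'+e_b)\quad\forall\,n'\ge n,
\end{equation}
and the same holds with $K$ and $K'$ interchanged.

\begin{lemma}\label{lem:compat}
Suppose that all scenarios are polymatroids. Then $g$ is GS on every population if and only if every two scenarios, equal or not, are compatible.
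\end{lemma}

\begin{lemma}\label{lem:nested}
Two polymatroids are compatible if and only if they are nested.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:contracts}}

Let $Z$ be a polymatroid of portfolios, and take $|N|$ copies of each contract. The sets of copies whose portfolio lies in $Z$ form a matroid. Then $g_Z(S)$ is the largest weight of a matching between a subset of $S$ and an independent set of copies. Such a function is a Rado valuation, and is GS by \cite[Lemma 2.5]{garg}. With Lemma~\ref{lem:gs}, this proves sufficiency.

Conversely, assume the replacement property, so that $g$ is GS on every population. We construct a polymatroid on $Q=B\times Y$.

\textit{Step 1: A first representation.} Take any population, and any sets $T_\omega$ with $n(T_\omega)\in K_\omega$. Each LSE $i$ that belongs to some $T_\omega$ in effect receives the contract $(b_i,\sum_{\omega:\,i\in T_\omega}p_\omega)$. Let $Z_0$ be the set of all portfolios obtained in this way. It is finite and downward closed. Feasibility depends only on buses, so a pattern of service can be transferred to other LSEs at the same buses. Hence $g=g_{Z_0}$. The set $Z_0$ need not be a polymatroid. Write $h=h_{Z_0}$.

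\textit{Step 2: A rank function.} Call $U\subseteq Q$ an \textit{upper set} if $(b,y)\in U$ implies $(b,y')\in U$ for all $y'>y$ in $Y$. For $\pi\in C$, every set $\{\pi>t\}$ is an upper set.

Moreover, $C$ realizes every ordering of $Q$, ties allowed, that is strictly increasing in $y$ at each bus. Indeed, if $\lambda:Q\to\{1,2,\dots\}$ encodes the ordering, then $\pi(q)=\Lambda^{\lambda(q)}$ lies in $C$ for large $\Lambda$. So for each upper set $U$, the open convex set
\[
C_U=\{\pi\in C:\pi(q)>\pi(q')\ \ \forall\,q\in U,\ q'\notin U\}
\]
is nonempty.

For $\pi\in C_U$, all maximizers of $\pi\cdot z$ over $Z_0$ have the same value of $z(U)$, by Lemma~\ref{lem:prices}(a). Since $Z_0$ is finite, the maximizers at prices near $\pi$ are among those at $\pi$. The common value is therefore locally constant on $C_U$, and hence constant. Call this integer $\rho(U)$. Then $\rho(\emptyset)=0$, and
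\begin{equation}\label{layers}
h(\pi)=\int_0^\infty\rho(\{\pi>t\})\,dt\quad\forall\,\pi\in C.
\end{equation}

\textit{Step 3: Monotonicity and submodularity.} If $U\subseteq U'$ are upper sets, then $C_U\cap C_{U'}\ne\emptyset$. So $\rho(U)\le\rho(U')$.

Now let $U$, $U+q$ and $U+q'$ be upper sets, with $q\ne q'$ outside $U$. Then $q$ and $q'$ are at different buses. Choose $\pi\in C$ with $\pi(q)=\pi(q')$, with higher prices on $U$ and lower prices elsewhere. Put $d=e_q-e_{q'}$. For small $\epsilon>0$, convexity of $h$ and (\ref{layers}) give
\begin{align*}
0&\le \frac{h(\pi+\epsilon d)+h(\pi-\epsilon d)-2h(\pi)}{2\epsilon}\\
&=\rho(U+q)+\rho(U+q')-\rho(U)-\rho(U+q+q').
\end{align*}
For arbitrary upper sets $U,U'$, start from $U\cap U'$ and add the elements of $U\setminus U'$ and of $U'\setminus U$, each list in decreasing order of $y$. This produces a rectangular array of upper sets. Summing the last inequality over its cells gives
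\[
\rho(U)+\rho(U')\ge\rho(U\cup U')+\rho(U\cap U').
\]

\textit{Step 4: The polymatroid.} For $X\subseteq Q$, let $X^\uparrow$ be the smallest upper set containing $X$, and put $\bar\rho(X)=\rho(X^\uparrow)$. We have $(X\cup X')^\uparrow=X^\uparrow\cup X'^\uparrow$ and $(X\cap X')^\uparrow\subseteq X^\uparrow\cap X'^\uparrow$. By Step 3, $\bar\rho$ is monotone and submodular. Thus
\[
Z=\{z\in\Zp^Q:z(X)\le\bar\rho(X)\ \ \forall\,X\subseteq Q\}
\]
is a polymatroid. Edmonds' greedy formula \cite[Ch.~44]{schrijver} states that $h_Z(\pi)=\int_0^\infty\bar\rho(\{\pi>t\})\,dt$ for $\pi\ge0$. By (\ref{layers}), $h_Z=h$ on $C$. The function $g_Z$ is GS by the first paragraph, so Lemma~\ref{lem:prices}(b) gives $g_Z=g_{Z_0}=g$. $\hfill\blacksquare$

\subsection{Proofs of Theorem \ref{thm:nested} and Corollary \ref{cor}}

If the scenarios are pairwise nested polymatroids, Lemmas~\ref{lem:nested}, \ref{lem:compat} and \ref{lem:gs} give the replacement property. Here each scenario is nested with itself, by taking $L=\{0\}$. Conversely, the property makes $g$ GS on every population. The scenarios are then polymatroids, by assumption or by Lemma~\ref{lem:generic}. They are pairwise nested by Lemmas~\ref{lem:compat} and \ref{lem:nested}. This proves Theorem~\ref{thm:nested}.

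For the corollary, uncongested scenarios are pairwise nested because $P_{w+u}=P_w+P_u$. Conversely, suppose that the property holds. For $w\ge1$ the only island of $P_w$ is $B$. So each scenario $K$ either extends $P_w$ or is extended by it.

\textit{Case 1}: ($K=P_w+L$) Membership in $L$ depends only on $|\ell|$. Hence $L=P_u$ for some $u$, and $K=P_{w+u}$.

\textit{Case 2}: ($P_w=K+L$) Let $\rho_K(A)=\max_{x\in K}x(A)$. Then $\rho_K(A)+\rho_L(A)=w$ for every nonempty $A$. Both terms are monotone in $A$, so $\rho_K(A)=\rho_K(B)$ for every nonempty $A$. A polymatroid is determined by this function, so $K=P_{\rho_K(B)}$. $\hfill\blacksquare$

\section{Conclusions}

For unit-demand LSEs and finitely many scenarios, the replacement property of \cite{dahlin} holds exactly when the supply is equivalent to a polymatroid of fixed-reliability contracts. These are also exactly the supplies for which the stochastic VCG outcome is always in the core. For polymatroid scenarios or generic forecasts, the property can be checked on pairs of scenarios.

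The results concern all populations at once, so a particular market on a congested grid may still behave well. For non-polymatroid scenarios with a non-generic forecast, Theorem~\ref{thm:contracts} applies but the pairwise test does not. It would be useful to have an explicit list of the exceptional supplies, of which Example 2 is one.

\begin{appendices}

\section{Proof of Lemma \ref{lem:gs}}

\begin{proof}
Assume (c). Then $F$ also satisfies (\ref{exchange}). Let $I$ be efficient for $N$, let $i\in I$, and let $T$ be efficient for $N-i$. Apply (\ref{exchange}) to $I$ and $T$. Its last term is at most $F(I)$, so $F((I-i)\cup H)\ge F(T)$. This is (a).

For distinct $i,j\notin J$ we also have
\[
V(J+i+j)+V(J)\le V(J+j)+V(J+i).
\]
To see this, take $S$ efficient for $J+i+j$ and $T$ efficient for $J$. The inequality is immediate if $i\notin S$, and follows from (\ref{exchange}) otherwise. So $V$ is submodular, which gives (\ref{core}) and hence (b).

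Now suppose that (c) fails, so that (\ref{local}) fails at some $S$. Keep only $S$ and the two or three other LSEs involved. Since $g$ depends on the bids only through $\gamma$, we may choose any costs $c_l\in[0,\gamma_l]$. Put $c=0$ on $S$. As $g$ is monotone, the best selection whose part outside $S$ is $H$ has welfare $g(S)+\phi(H)$, where
\[
\phi(H)=g(S\cup H)-g(S)-c(H).
\]
Write $m_l=g(S+l)-g(S)$, and omit the argument $S$ of $\Delta$.

\textit{Case 1}: ($\Delta_{ij}=-3\epsilon<0$) Take $c_l=m_l+\epsilon$ for $l=i,j$. This is at most $\gamma_l$, since $m_l+3\epsilon$ is a marginal value of $l$. Then $\phi(\emptyset)=0$, $\phi(i)=\phi(j)=-\epsilon$ and $\phi(ij)=\epsilon$.

\textit{Case 2}: ($g$ is submodular and $\Delta_{ij}<\min\{\Delta_{ik},\Delta_{jk}\}$) Choose $\alpha,\epsilon>0$ with
\[
\Delta_{ij}+\epsilon<\alpha<\min\{\Delta_{ik},\Delta_{jk}\}-\epsilon .
\]
Take $c_i=m_i-\alpha$, $c_j=m_j-\alpha$ and $c_k=m_k-\alpha-\epsilon$. These are nonnegative, because monotonicity gives $\Delta_{ll'}\le m_l$. Then
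\[
\phi(i)=\phi(j)=\alpha<\phi(k)=\alpha+\epsilon<\phi(ij).
\]
Also $\phi(ik)<\alpha$ and $\phi(jk)<\alpha$. By submodularity, $\phi(ijk)\le\phi(ik)+\phi(jk)-\phi(k)<\alpha$.

In both cases $S+i+j$ is efficient, and no selection efficient for $N-i$ contains $j$. So (a) fails. Moreover $u_i=u_j=V(N)-V(N-i-j)>0$, so (b) fails.
\end{proof}

\section{Proof of Lemma \ref{lem:prices}}

\begin{proof}
Let $\Theta$ be a finite set of types $\theta=(b_\theta,\gamma_\theta)$. For $s\in\Zp^\Theta$, let $G(s)$ be the value of $g_Z$ on a set with $s_\theta$ members of each type $\theta$. Represent $s$ and $s'$ by sets that are ordered by inclusion within each type. If $s_\theta>s'_\theta$, then (\ref{exchange}) gives
\begin{equation}\label{mnat}
G(s)+G(s')\le G(s-e_\theta+d)+G(s'+e_\theta-d),
\end{equation}
where $d=0$, or $d=e_\eta$ for some $\eta$ with $s_\eta<s'_\eta$.

(a) Fix $\pi\in C$ and put $\pi(b,0)=0$. Create one type for each contract $q=(b,y)$, as follows. It is located at $b$. Its value $\gamma_q$ lies strictly between the slopes of the broken line on the two sides of $y$, or above the last slope if $y=1$. Its cost is $c_q=\gamma_qy-\pi(q)$. Then
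\[
\gamma_qy'-c_q\le\pi(b,y')\quad\forall\,y'\in Y\cup\{0\},
\]
with equality only for $y'=y$. Summing over an optimal assignment of contracts gives $G(s)-c\cdot s\le h_Z(\pi)$. Equality requires that every LSE receives its own contract and that the portfolio is optimal. Conversely, each optimal portfolio $s$ gives equality. So the maximizers of $G(s)-c\cdot s$ are exactly the maximizers of $\pi\cdot z$ over $Z$.

Let $z\ne z'$ be two of them. Since $\pi>0$, some $q$ has $z_q>z'_q$. By (\ref{mnat}), $z-e_q+d$ is again a maximizer. Since $\pi(q)>0$, we must have $d=e_{q'}$ with $\pi(q')=\pi(q)$ and $z_{q'}<z'_{q'}$. This step brings $z$ closer to $z'$ in the $\ell_1$ norm and preserves $z(\{\pi>t\})$. Repeating it proves (a).

(b) Take any $\Theta$ and any $c\in\mathbb{R}_+^\Theta$, and put
\[
\pi^c(b,y)=\max\Big\{0,\ \max_{\theta:\,b_\theta=b}(\gamma_\theta y-c_\theta)\Big\}.
\]
Then
\begin{equation}\label{conj}
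\max_s\,[G(s)-c\cdot s]=h_Z(\pi^c).
\end{equation}
Indeed, an LSE contributes at most $\pi^c(q)$ with contract $q$, and at most zero with none. Equality is reached by giving each contract of positive price in an optimal portfolio to a separate LSE of the best type for it.

Property (\ref{mnat}) says that $G$ is M$^\natural$-concave. Such a function has a supergradient at every point of its domain \cite[Ch.~6]{murota}. That is, each $s$ maximizes $G(s)-c\cdot s$ for some real vector $c$. Since $G$ is nondecreasing, $c\ge0$. With (\ref{conj}) this gives
\begin{equation}\label{biconj}
G(s)=\min_{c\ge0}\,[h_Z(\pi^c)+c\cdot s].
\end{equation}
The same formula holds for $Z'$.

Each function $\pi^c(b,\cdot)$ is convex, nondecreasing and zero at $y=0$. Adding $\epsilon y^2$ places $\pi^c$ in $C$, for any $\epsilon>0$. By continuity, $h_Z(\pi^c)=h_{Z'}(\pi^c)$. Now (\ref{biconj}) proves (b).
\end{proof}

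\section{Proof of Lemma \ref{lem:generic}}

\begin{proof}
Suppose that $K_\omega$ is not a polymatroid. In some population, the sets that can be served in scenario $\omega$ do not form a matroid. By the local form of the augmentation axiom \cite[Theorem 39.1]{schrijver}, there are $S$ and distinct $i,j,k\notin S$ such that $S+i+j$ and $S+k$ can be served, while $S+i+k$ and $S+j+k$ cannot.

Restrict the population to $S+i+j+k$. Consider the open set of positive weights with $\gamma_k>\max\{\gamma_i,\gamma_j\}$ and $\gamma_l>\gamma_i+\gamma_j+\gamma_k$ for all $l\in S$. For these weights, scenario $\omega$ serves all of $S$ whenever the selection contains $S$. The second differences of $g_\omega$ at $S$ are therefore
\begin{equation}\label{three}
\Delta^\omega_{ij}=0,\qquad\Delta^\omega_{ik}=\gamma_i,\qquad\Delta^\omega_{jk}=\gamma_j .
\end{equation}

Pass to an open ball of such weights on which no two subset sums of $\gamma$ coincide. On this ball each $g_{\omega'}(T)$ is a fixed subset sum, so $\Delta_{ij},\Delta_{ik},\Delta_{jk}$ are linear forms in $\gamma$. By (\ref{local}), two of them agree at each point. A ball is not covered by three hyperplanes, so two of them agree identically.

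Up to permuting $i,j,k$, their difference is
\[
g(S+j)+g(S+i+k)-g(S+k)-g(S+i+j).
\]
Each of $i,j,k$ occurs in one positive and one negative term. So in each scenario $\omega'$, the corresponding difference has coefficients in $\{-1,0,1\}$ on $\gamma_i,\gamma_j,\gamma_k$. The three forms in (\ref{three}) are distinct, so one of these coefficients is nonzero in scenario $\omega$. Reading off that coefficient gives $\sum_{\omega'}\kappa_{\omega'}p_{\omega'}=0$ for a nonzero $\kappa\in\{-1,0,1\}^\Omega$. The events $\{\kappa=1\}$ and $\{\kappa=-1\}$ are then distinct and equally likely, a contradiction.
\end{proof}

\section{Proof of Lemma \ref{lem:compat}}

Call bus $a$ \textit{saturated at $n$ in $K$} if $r_K(n+e_a)=r_K(n)$. By submodularity of matroid rank, it is then saturated at every $n'\ge n$.

\begin{proof}
Put $R=\sum_\omega p_\omega r_{K_\omega}$ and $D_{ab}=\sum_\omega p_\omega D_{ab}^{K_\omega}$. Let $S_t=\{l\in S:\gamma_l>t\}$. The matroid greedy algorithm gives $g(S)=\int_0^\infty R(n(S_t))\,dt$. Hence
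\begin{equation}\label{integral}
\Delta_{ij}(S)=\int_0^{\min\{\gamma_i,\gamma_j\}}D_{b_ib_j}(n(S_t))\,dt .
\end{equation}
With $\delta_{ab}(n)=R(n+e_a)-R(n+e_b)$, we also have, for every bus $d$,
\begin{equation}\label{diff}
D_{da}(n)-D_{db}(n)=\delta_{ab}(n)-\delta_{ab}(n+e_d).
\end{equation}

\textit{Necessity.} Let $a,b$ compete at $n$ in some scenario, so that $D_{ab}(n)>0$. Fix $n'\ge n$ and a bus $d$. Let $S$ consist of LSEs of weight $\gamma=1$ with counts $n$, and LSEs of weight $\epsilon$ with counts $n'-n$. Add $j$ at $a$ and $k$ at $b$, both of weight 1, and $i$ at $d$, of weight $\epsilon$. By (\ref{integral}), $\Delta_{jk}\ge(1-\epsilon)D_{ab}(n)$, while
\[
\Delta_{ij}=\epsilon D_{da}(n'),\qquad\Delta_{ik}=\epsilon D_{db}(n').
\]
For small $\epsilon>0$, $\Delta_{jk}$ is strictly the largest, so (\ref{local}) forces $\Delta_{ij}=\Delta_{ik}$. By (\ref{diff}), $\delta_{ab}$ is constant on $\{n':n'\ge n\}$. It vanishes when $n'$ dominates every vector of every scenario. So it vanishes for all $n'\ge n$.

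It remains to pass from the average to each scenario. Let $M$ exceed every servable total load, and fix $n'\ge n$. Moving one unit at a time from $a$ to $b$ gives
\[
R(n'+2Me_a)=R(n'+Me_a+Me_b).
\]
In each scenario $K'$,
\begin{align*}
r_{K'}(n'+2Me_a)&=r_{K'}(n'+Me_a)\\
&\le r_{K'}(n'+Me_a+Me_b).
\end{align*}
All probabilities are positive, so equality holds in each scenario. If $a$ is saturated at $n'$ in $K'$, these three numbers equal $r_{K'}(n')$, and so $b$ is saturated at $n'$ too. The converse holds by symmetry. Increments of $r_{K'}$ are 0 or 1, so (\ref{compat}) follows.

\textit{Sufficiency.} Fix $S$ and distinct $i,j,k\notin S$. Let $f_{ij}(t)$ be the integrand in (\ref{integral}) for $t<\min\{\gamma_i,\gamma_j\}$, and zero otherwise. It is a nonnegative step function, which gives the first condition in (\ref{local}). We claim that
\begin{equation}\label{freeze}
f_{jk}(t_0)>0\ \Longrightarrow\ f_{ij}(t)=f_{ik}(t)\quad\forall\,t\in[0,t_0].
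\end{equation}
If $\gamma_i\le t$, both sides vanish. Otherwise all three weights exceed $t$. Buses $b_j,b_k$ compete at $n(S_{t_0})$ in some scenario, so compatibility gives $\delta_{b_jb_k}(n')=0$ for all $n'\ge n(S_{t_0})$. Since $n(S_t)\ge n(S_{t_0})$, the claim follows from (\ref{diff}).

If all three step functions vanish, there is nothing more to prove. Otherwise, cut $[0,\infty)$ into finitely many intervals on which all three are constant. Take the last interval on which one of them is positive, and name the LSEs so that this one is $f_{jk}$. By (\ref{freeze}), $f_{ij}=f_{ik}$ everywhere. At any $t$ with $f_{ij}(t)>0$, applying (\ref{freeze}) to the pair $i,j$ gives $f_{jk}(t)=f_{ik}(t)$. Thus $f_{jk}\ge f_{ij}=f_{ik}$, and integration gives (\ref{local}).
\end{proof}

\section{Proof of Lemma \ref{lem:nested}}

The maximal vectors of a polymatroid $K$ are its \textit{bases}. We use the following standard facts \cite{fujishige}, \cite{murota}.

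(F1) All bases have the same total. Any two are joined by a sequence of bases with steps $x\to x-e_a+e_b$.

(F2) A set $A$ separates $K$ if and only if $x(A)$ is the same for all bases $x$.

(F3) For any fixed base $x$, the islands are the connected components of the undirected graph that joins $a$ and $b$ when $x-e_a+e_b\in K$.

(F4) For $x\in K$, the set $A=\{a:x+e_a\notin K\}$ satisfies $x(A)=\max_{x'\in K}x'(A)$.

\begin{proof}
Write $r=r_K$ and $r'=r_{K'}$.

\textit{Nested implies compatible.} If $a$ is saturated at $n+e_b$ and $b$ is saturated at $n+e_a$ in $K$, then for all $n'\ge n$,
\begin{equation}\label{mutual}
r(n'+e_a)=r(n'+e_a+e_b)=r(n'+e_b).
\end{equation}
Buses that compete at $n$ are saturated in this way. They also lie in one island, since rank is additive over islands. By the same additivity, we may treat the two parts in the definition of nesting separately. So assume that $K'=K+L$ extends $K$.

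For each island $A$ of $K$, let $r_A(n)$ be its contribution to $r(n)$, and let $\nu_A(n)=n(A)-r_A(n)$ be its unserved load. Then
\begin{equation}\label{lift}
\begin{split}
r'(n)=r(n)+\max\{|\ell|:\ &\ell\in L,\\
&\ell(A)\le\nu_A(n)\ \forall A\}.
\end{split}
\end{equation}
For ``$\ge$'', serve a largest $x\le n$ from $K$, and rearrange $\ell$ within islands to fit under $n-x$. For ``$\le$'', let $x+\ell\le n$ with $x\in K$ and $\ell\in L$. Then $x(A)+\ell(A)\le r_A(n)+\min\{\ell(A),\nu_A(n)\}$ for each island, and $L$ is downward closed.

If $a,b$ compete at $n$ in $K$, then by (\ref{mutual}) the vectors $n'+e_a$ and $n'+e_b$ have the same $r$ and the same $\nu$. By (\ref{lift}) they have the same $r'$.

Suppose instead that they compete at $n$ in $K'$. Adding a unit at a bus that is unsaturated in $K$ raises $r$ and leaves $\nu$ fixed, so it raises $r'$. Thus saturation in $K'$ implies saturation in $K$, and (\ref{mutual}) holds. This proves compatibility.

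\textit{Compatible implies nested.} We proceed in three steps.

\textit{Step 1.} We claim that, for $\ell\in\Zp^B$, the number $r'(x+\ell)$ is the same for all bases $x$ of $K$, and depends on $\ell$ only through its totals over the islands of $K$.

If $x$ and $x-e_a+e_b$ are distinct bases, then $a,b$ compete at $x-e_a$ in $K$. Taking $n'=x-e_a+\ell$ and $n'=x+\ell$ in (\ref{compat}) gives
\begin{align*}
r'(x+\ell)&=r'(x-e_a+e_b+\ell),\\
r'(x+\ell+e_a)&=r'(x+\ell+e_b).
\end{align*}
The claim follows from (F1) and (F3). It also holds with $K$ and $K'$ interchanged.

Let $\mu$ be the largest total of a vector in $K\cap K'$, and let $\Xi$ be the set of vectors in $K\cap K'$ with this total. The maximum of $r'$ over the bases of $K$ is $\mu$. By the claim, $r'(x)=\mu$ for every base $x$ of $K$. So every base of $K$ dominates a member of $\Xi$, and likewise every base of $K'$ does.

\textit{Step 2.} Suppose first that $K\subseteq K'$. Fix a base $x$ of $K$, and put $L=\{\ell\in\Zp^B:x+\ell\in K'\}$. It inherits the polymatroid axiom from $K'$. Membership in $L$ means $r'(x+\ell)=|x|+|\ell|$. By Step 1, this does not depend on $x$, and depends on $\ell$ only through its island totals. Hence $K+L\subseteq K'$.

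Here $\Xi$ is the set of bases of $K$, so every base of $K'$ lies in $K+L$. Since $K+L$ is downward closed, $K'=K+L$. Thus $K'$ extends $K$.

\textit{Step 3.} In general, take $\xi\in\Xi$ and put
\[
A=\{a:\xi+e_a\in K'\}.
\]
Let $x\ge\xi$ be a base of $K$. Since $r'(x)=r'(\xi)=\mu$, we have $a\in A$ if and only if $r'(x+e_a)>\mu$. By Step 1, $A$ does not depend on $\xi$ and is a union of islands of $K$. So $A$ separates $K$.

By (F4), $\xi(\bar A)=\max_{x'\in K'}x'(\bar A)$ for every $\xi\in\Xi$. Each base of $K'$ dominates some $\xi\in\Xi$, and so agrees with it on $\bar A$. By (F2), $A$ separates $K'$. It also follows that $K'|\bar A\subseteq K|\bar A$.

For $a\in A$ and $\xi\in\Xi$, the maximality of $\mu$ gives $\xi+e_a\notin K$. Each base of $K$ dominates some $\xi\in\Xi$, and so agrees with it on $A$. Hence $K|A\subseteq K'|A$.

The projections of $K$ and $K'$ on $A$ are compatible, as one sees by using vectors supported on $A$. The same is true on $\bar A$. Applying Step 2 to each part shows that $K$ and $K'$ are nested.
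\end{proof}

\end{appendices}
\end{document}
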